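\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{cite}

\newtheorem{Theorem}{\it Theorem}
\newtheorem{Corollary}{\it Corollary}
\newtheorem{example}{\it Example}

\DeclareMathOperator{\diag}{diag}
\newcommand{\VEC}[1]{\text{vec}_h({#1})}

\title{\LARGE \bf Distributed Kalman-filtering by dual ascent:\\
A short proof from the consensus viewpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider the distributed Kalman-filter of Ryu and Back, whose correction step is carried out by dual ascent over a sensor network. Their main result says that, under an explicit bound on the step size, all local estimates converge to the centralized estimate and the multipliers converge to a limit determined by their initial values. The original proof, like the textbook proof for Uzawa's method, first obtains a saddle point of a singular system and then studies the error from it. Noting that the estimates alone obey a linear consensus recursion, we instead solve the iteration in closed form with one eigenvector expansion. Both convergence claims are read off from this solution, and no saddle point is needed. The description of the saddle points, the exact range of step sizes, and the convergence of the covariance update follow as corollaries.
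\end{abstract}

\section{Introduction}
When many sensors observe one linear system, the Kalman-filter that has access to all their measurements is the natural benchmark. Running it at a single site is known as centralized Kalman-filtering (CKF). In distributed Kalman-filtering (DKF) there is no such site, and the sensors try to reach the benchmark by talking to their neighbors. Ryu and Back \cite{RB19} cast the correction step of DKF as a consensus optimization problem and applied dual ascent to it. Their main result \cite[Lemma 2]{RB19} states that this iteration recovers the CKF estimate and that its multipliers converge.

The closest earlier results are the following. In \cite{RB19}, convergence is deduced from a parameterization of the saddle points in an eigenbasis of the graph Laplacian. Dual ascent is also known as Uzawa's method \cite{AHU58}, for which an energy argument is given in \cite[Sec.~9.4]{Ciarlet89} and singular systems are treated in \cite{ZBY09}. In \cite{GR15}, a randomized dual ascent method is rewritten as a recursion for the primal variable alone. In \cite{IKS25}, the multiplier is eliminated from an ADMM variant of the filter and is then bounded by a geometric series, while the saddle point parameterization and the Laplacian coordinates are retained. In \cite{LT11}, the limit of a continuous-time algorithm is identified through a conserved sum of gradients, and Example 4 there is a matrix-weighted consensus flow of the kind that appears below. The sequel \cite{RB23} to \cite{RB19} concerns the behavior of the filter over many sampling instants, and its proofs are not part of our comparison.

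The aim of this paper is a proof of \cite[Lemma 2]{RB19}, at full strength, that needs neither a saddle point nor any preliminary lemma. We subtract two consecutive updates, which removes the data and the multiplier together, and we expand the first iterate in eigenvectors of the matrix that remains. The estimates then become a constant plus geometric sequences, and the multipliers become geometric sums.

The individual tools are not ours. Elimination of the multiplier occurs in \cite{GR15, IKS25}, summation of its increments in \cite{IKS25}, and the conserved sum in \cite{LT11}. The expansion is the usual one for linear averaging \cite{XB04} and for Landweber's iteration \cite{Landweber51}. Our contribution is the observation that, used in this order, they make the saddle point analysis unnecessary.

Section \ref{Sec:Setting} sets up the iteration and reviews what the existing proofs require. The new proof and its consequences are in Section \ref{Sec:Proof}, and two examples are worked out in Section \ref{Sec:Examples}.

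\medskip
\noindent{\bf Notation}:
Semicolons stack vectors or matrices vertically, and $\diag(\cdot)$ forms a block diagonal matrix. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $A>0$ when $A$ is symmetric positive definite. A vector $\xi\in\mathbb{R}^{Nn}$ has blocks $\xi^{(1)},\dots,\xi^{(N)}\in\mathbb{R}^n$. We put $E=[I_n;\dots;I_n]\in\mathbb{R}^{Nn\times n}$, so that $Ex$ consists of $N$ copies of $x$ and $E^\top\xi=\sum_i\xi^{(i)}$. The vector $\VEC{A}$ lists the entries of a symmetric matrix $A$ on and above its diagonal.

\medskip
\noindent{\bf Graph theory}:
The network has $N\ge2$ nodes and is undirected and connected, with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L$ has largest eigenvalue $\sigma_N$, and $\bar L=L\otimes I_n$ acts by $(\bar L\xi)^{(i)}=\sum_j a_{ij}(\xi^{(i)}-\xi^{(j)})$. Thus $\bar L$ is symmetric and $\xi^\top\bar L\xi=\frac12\sum_{i,j}a_{ij}\|\xi^{(i)}-\xi^{(j)}\|^2$, which gives the standard facts
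\begin{equation}\label{eq:graph}
\ker\bar L=\operatorname{im}E,\qquad E^\top\bar L=0,\qquad \|\bar L\|=\sigma_N.
\end{equation}

\section{Dual Ascent Kalman-filtering and Its Connection to Saddle Point Problems}\label{Sec:Setting}
This section restates the setting of \cite{RB19}. The state $x_k\in\mathbb{R}^n$ and the output of sensor $i$ satisfy
\begin{align*}
x_{k+1}=Fx_k+w_k,\qquad y_{i,k}=H_ix_k+v_{i,k},
\end{align*}
where the noises are uncorrelated, zero-mean and Gaussian, and $v_{i,k}$ has covariance $R_i>0$. The time $k$ is fixed throughout. As in \cite{RB19}, all sensors enter the correction step with the same prediction $\hat x_{k|k-1}$ and the same covariance $P_{k|k-1}>0$.

\subsection{Centralized correction step in information form}
The CKF correction is
\begin{align*}
P_k^{-1}&=P_{k|k-1}^{-1}+\sum_i H_i^\top R_i^{-1}H_i,\\
\hat x_k&=\hat x_{k|k-1}+P_k\sum_i H_i^\top R_i^{-1}(y_{i,k}-H_i\hat x_{k|k-1}).
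\end{align*}
Assign to sensor $i$ the quantities
\begin{align*}
\Phi_i&=H_i^\top R_i^{-1}H_i+\tfrac1N P_{k|k-1}^{-1}>0,\\
g_i&=H_i^\top R_i^{-1}y_{i,k}+\tfrac1N P_{k|k-1}^{-1}\hat x_{k|k-1},
\end{align*}
which are written $\bar H_i^\top\bar S_{i,k}^{-1}\bar H_i$ and $\bar H_i^\top\bar S_{i,k}^{-1}\bar z_{i,k}$ in \cite{RB19}. The correction then reads $P_k^{-1}=\sum_i\Phi_i$ and $P_k^{-1}\hat x_k=\sum_i g_i$. With $\Phi=\diag(\Phi_1,\dots,\Phi_N)$ and $g=[g_1;\dots;g_N]$, this means that $\hat x_k$ is the unique solution $x$ of
\begin{equation}\label{eq:CKF}
E^\top\Phi E\,x=E^\top g.
\end{equation}

\subsection{Derivation of the dual ascent update}
In DKF, sensor $i$ holds its own copy $\xi^{(i)}$ of $x$, and the network minimizes $\frac12\xi^\top\Phi\xi-g^\top\xi$ subject to $\bar L\xi=0$. Dual ascent minimizes the Lagrangian in $\xi$ and then takes a gradient step of size $\alpha>0$ in the multiplier $\lambda$. From any $\lambda_0\in\mathbb{R}^{Nn}$, it computes for $l=0,1,\dots$
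\begin{subequations}\label{eq:DA}
\begin{align}
\Phi\xi_{l+1}&=g-\bar L\lambda_l,\label{eq:primal}\\
\lambda_{l+1}&=\lambda_l+\alpha\bar L\xi_{l+1}.\label{eq:dual}
\end{align}
\end{subequations}
This is the update (12) of \cite{RB19}, and its $i$th block is the local update (13) there.

\subsection{Existing proofs from the saddle point perspective}\label{Ssec:Existing}
The fixed points of \eqref{eq:DA} are the solutions of the saddle point equation
\begin{equation}\label{eq:SPE}
\Phi\xi^*+\bar L\lambda^*=g,\qquad \bar L\xi^*=0,
\end{equation}
which is singular because $\bar L$ is. The proof in \cite{RB19} begins by solving \eqref{eq:SPE} in an eigenbasis of $L$. It next derives a recursion for $\lambda_l-\lambda^*$, bounds the spectrum of $\bar L\Phi^{-1}\bar L$, and counts its zero eigenvalues. Finally, it changes coordinates to separate the part of the error that does not decay, and changes back to compute the limit.

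The shortest alternative that we know is the energy argument for Uzawa's method \cite{Ciarlet89}, which has three stages in the present setting. One shows that \eqref{eq:SPE} is solvable. One then derives
\[
\|\lambda_{l+1}-\lambda^*\|^2\le\|\lambda_l-\lambda^*\|^2-c\,\|\xi_{l+1}-\xi^*\|^2
\]
with $c>0$, and concludes that $\xi_l\to\xi^*$. This gives only $\bar L(\lambda_l-\lambda^*)\to0$, so the convergence of $\lambda_l$ takes a further argument, by cluster points or by inverting $\bar L$ on its range.

In both proofs, the singularity of \eqref{eq:SPE} has to be dealt with twice, once to obtain $\lambda^*$ and once because $\lambda_l$ need not tend to the chosen $\lambda^*$. Neither step arises if no reference point is chosen.

\section{A Solution to the Dual Ascent Iteration}\label{Sec:Proof}
The following statement is \cite[Lemma 2]{RB19}, together with the identification of the dual limit that is obtained in its proof. Besides \eqref{eq:graph}, we use only the spectral theorem: a self-adjoint operator on a finite-dimensional real inner product space has an orthogonal basis of eigenvectors.

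\begin{Theorem}\label{thm:main}
Let $\gamma=\max_i\|\Phi_i^{-1}\|$ and suppose that
\begin{equation}\label{eq:step}
0<\alpha<\frac{2}{\sigma_N^2\gamma}.
\end{equation}
Then, for every $\lambda_0$, the iteration \eqref{eq:DA} satisfies $\xi_l^{(i)}\to\hat x_k$ for all $i$, and $\lambda_l$ converges to the unique solution $\lambda$ of
\begin{equation}\label{eq:limit}
\bar L\lambda=g-\Phi E\hat x_k,\qquad E^\top\lambda=E^\top\lambda_0.
\end{equation}
\hfill$\diamond$
\end{Theorem}

\begin{proof}
Subtracting consecutive instances of \eqref{eq:primal} and using \eqref{eq:dual}, we get for $l\ge1$
\begin{equation}\label{eq:consensus}
\xi_{l+1}=(I-\alpha M)\xi_l,\qquad M:=\Phi^{-1}\bar L^2.
\end{equation}
Since $\Phi M$ is symmetric, $M$ is self-adjoint for the inner product $u^\top\Phi u'$. Hence $\xi_1=u_0+u_1+\dots+u_p$, where $Mu_0=0$ and $u_1,\dots,u_p$ are eigenvectors of $M$ with distinct nonzero eigenvalues $\theta_1,\dots,\theta_p$. Whenever $Mu=\theta u$,
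\[
\theta\,u^\top\Phi u=\|\bar Lu\|^2\le\sigma_N^2\|u\|^2\le\sigma_N^2\gamma\,u^\top\Phi u.
\]
Thus $\bar Lu_0=0$ and $0<\theta_j\le\sigma_N^2\gamma$, so $r_j:=1-\alpha\theta_j$ lies in $(-1,1)$ by \eqref{eq:step}. Iterating \eqref{eq:consensus} and summing \eqref{eq:dual} yields, for $l\ge0$,
\begin{subequations}\label{eq:solution}
\begin{align}
\xi_{l+1}&=u_0+\sum_{j=1}^p r_j^l\,u_j,\label{eq:solxi}\\
\lambda_l&=\lambda_0+\sum_{j=1}^p\frac{1-r_j^l}{\theta_j}\,\bar Lu_j.
\end{align}
\end{subequations}
Therefore both sequences converge, and $\xi_l\to u_0=Ex$ for some $x\in\mathbb{R}^n$.

To name the limits, multiply \eqref{eq:DA} by $E^\top$, which gives $E^\top\Phi\xi_{l+1}=E^\top g$ and $E^\top\lambda_l=E^\top\lambda_0$. In the limit, the first identity is \eqref{eq:CKF}, so $x=\hat x_k$. The second, with \eqref{eq:primal}, becomes \eqref{eq:limit}. Two solutions of \eqref{eq:limit} differ by a vector $Ez$ with $E^\top Ez=Nz=0$, so they coincide.
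\end{proof}

The recursion \eqref{eq:consensus} is a consensus protocol that preserves the weighted average $(\sum_i\Phi_i)^{-1}\sum_i\Phi_i\xi_l^{(i)}$, and this average equals $\hat x_k$ from the first iteration on. The kernel of $\bar L$, which causes the extra work in Section \ref{Ssec:Existing}, here simply carries the answer $u_0$. Of the convergence argument in \cite{RB19}, only the bound on the eigenvalues has a counterpart above. Unlike the energy argument, our proof relies on the costs being quadratic, as they are in Kalman-filtering.

The parameterization \cite[Lemma 1]{RB19}, from which the original proof starts, now comes out as a consequence.

\begin{Corollary}\label{cor:saddle}
There is a unique $\bar\lambda$ with $E^\top\bar\lambda=0$ such that the solutions of \eqref{eq:SPE} are exactly the pairs $(E\hat x_k,\bar\lambda+Ez)$, $z\in\mathbb{R}^n$. Under \eqref{eq:step},
\begin{equation}\label{eq:explicit}
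\lim_{l\to\infty}\lambda_l=\bar\lambda+E\Big(\frac1N\sum_{i=1}^N\lambda_0^{(i)}\Big).
\end{equation}
\hfill$\diamond$
\end{Corollary}

\begin{proof}
Fix $\alpha$ as in \eqref{eq:step}, and let $\bar\lambda$ be the unique solution of \eqref{eq:limit} for $\lambda_0=0$. The listed pairs then solve \eqref{eq:SPE}. Conversely, if $(\xi^*,\lambda^*)$ solves \eqref{eq:SPE}, the iteration started at $\lambda_0=\lambda^*$ stays at $(\xi^*,\lambda^*)$. {\it Theorem} \ref{thm:main} gives $\xi^*=E\hat x_k$, and hence $\bar L(\lambda^*-\bar\lambda)=0$. Lastly, the right-hand side of \eqref{eq:explicit} satisfies \eqref{eq:limit}.
\end{proof}

As $\bar\lambda$ is orthogonal to $\ker\bar L$, it equals $\bar L^+(g-\Phi E\hat x_k)$, where $\bar L^+$ is the pseudoinverse. So \eqref{eq:explicit} is the formula with which the proof in \cite{RB19} ends.

The closed form also gives the rate and the exact range of step sizes. Let $\theta_{\min}$ and $\theta_{\max}$ be the smallest and largest nonzero eigenvalues of $M$, and let $\|u\|_\Phi^2=u^\top\Phi u$. The sufficiency part below is implicit in \cite{RB19}, since $M$ and $\bar L\Phi^{-1}\bar L$ have the same eigenvalues.

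\begin{Corollary}\label{cor:sharp}
For $\alpha>0$, the iteration \eqref{eq:DA} converges for every $\lambda_0$ if and only if $\alpha\theta_{\max}<2$. In that case, the limits are those of {\it Theorem} \ref{thm:main}, and
\[
\|\xi_{l+1}-E\hat x_k\|_\Phi\le\rho^l\,\|\xi_1-E\hat x_k\|_\Phi
\]
with $\rho=\max\{|1-\alpha\theta_{\min}|,|1-\alpha\theta_{\max}|\}<1$. \hfill$\diamond$
\end{Corollary}

\begin{proof}
The bound \eqref{eq:step} served only to ensure $|r_j|<1$, and $\alpha\theta_{\max}<2$ gives $|r_j|\le\rho<1$. The estimate follows from \eqref{eq:solxi}, because the $u_j$ are orthogonal for $u^\top\Phi u'$. Now let $\alpha\theta_{\max}\ge2$, take an eigenvector $u$ for $\theta_{\max}$, and set $\lambda_0=\bar\lambda-\bar Lu/\theta_{\max}$. Then $\xi_1=E\hat x_k+u$, and by \eqref{eq:consensus} the sequence $\xi_{l+1}=E\hat x_k+(1-\alpha\theta_{\max})^lu$ has no limit.
\end{proof}

We turn to the covariance. With $d=n(n+1)/2$ and $q=[\VEC{N\Phi_1};\dots;\VEC{N\Phi_N}]$, its update is\footnote{The factor $N$ in $q$ is present in the optimization problem (18) of \cite{RB19} but absent from the printed update (21a). Without it, the limit would be $\VEC{P_k^{-1}}/N$.}
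\begin{subequations}\label{eq:cov}
\begin{align}
\zeta_{l+1}&=q-(L\otimes I_d)\mu_l,\\
\mu_{l+1}&=\mu_l+\alpha_\mu(L\otimes I_d)\zeta_{l+1}.
\end{align}
\end{subequations}

\begin{Corollary}\label{cor:cov}
If $0<\alpha_\mu<2/\sigma_N^2$, then for every $\mu_0$ the sequence $\mu_l$ converges and each block of $\zeta_l$ tends to $\VEC{P_k^{-1}}$. \hfill$\diamond$
\end{Corollary}

\begin{proof}
The proof of {\it Theorem} \ref{thm:main} holds for any block size, any $\Phi_i>0$ and any $g$, with $\hat x_k$ read as the solution of \eqref{eq:CKF}. For the data $(I,q)$ in place of $(\Phi,g)$, we have $\gamma=1$, and that solution is $\frac1N\sum_i\VEC{N\Phi_i}=\VEC{P_k^{-1}}$.
\end{proof}

\section{Numerical Examples}\label{Sec:Examples}
Both examples are computed exactly. In the first the bound \eqref{eq:step} leaves some room, and in the second it leaves none.

\begin{example}
Two sensors joined by an edge of weight $1$ observe a scalar state. Let $H_1=H_2=1$, $R_1=2$, $R_2=2/5$, $\hat x_{k|k-1}=0$, $P_{k|k-1}=1$, $y_{1,k}=8$ and $y_{2,k}=0$. Then $\Phi=\diag(1,3)$, $g=[4;0]$ and $\hat x_k=1$. For $\lambda_0=0$ we have $\xi_1=[1;1]+[3;-1]$, where the second term is an eigenvector of $M$ with eigenvalue $8/3$. With $r=1-8\alpha/3$, the solution \eqref{eq:solution} is
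\[
\xi_{l+1}=\begin{bmatrix}1\\1\end{bmatrix}+r^l\begin{bmatrix}3\\-1\end{bmatrix},\qquad
\lambda_l=\frac{3(1-r^l)}{2}\begin{bmatrix}1\\-1\end{bmatrix}.
\]
The bound \eqref{eq:step} asks for $\alpha<1/2$, whereas the exact range is $0<\alpha<3/4$. For $\alpha=3/8$, both sensors hold $\hat x_k$ from $\xi_2$ on. \hfill$\square$
\end{example}

\begin{example}
On any connected graph, suppose that $\Phi_1=\dots=\Phi_N$. Then $M=L^2\otimes\Phi_1^{-1}$ and $\theta_{\max}=\sigma_N^2\gamma$. By {\it Corollary} \ref{cor:sharp}, the bound \eqref{eq:step} is necessary for convergence from every $\lambda_0$. The same reasoning shows that the bound in {\it Corollary} \ref{cor:cov} cannot be relaxed. \hfill$\square$
\end{example}

\section{Conclusions and Future Work}
The convergence theorem of Ryu and Back was proved by solving their iteration, through one subtraction, one eigenvector expansion and one sum over the nodes. The proof covers all connected undirected weighted graphs, all initial multipliers and the whole stated range of step sizes, and it yields the saddle points as a by-product.

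Like the original result, it concerns one correction step with a common prediction. Since \eqref{eq:solution} gives the exact residual after finitely many iterations, it would be worth examining whether it also shortens the analysis of the filter over many sampling instants.

\begin{thebibliography}{10}

\bibitem{RB19}
K.~Ryu and J.~Back, ``Distributed Kalman-filtering: Distributed optimization viewpoint,'' arXiv:1903.07807, 2019.

\bibitem{AHU58}
K.~J. Arrow, L.~Hurwicz, and H.~Uzawa, \emph{Studies in Linear and Non-linear Programming}. Stanford University Press, 1958.

\bibitem{Ciarlet89}
P.~G. Ciarlet, \emph{Introduction to Numerical Linear Algebra and Optimisation}. Cambridge University Press, 1989.

\bibitem{ZBY09}
B.~Zheng, Z.-Z. Bai, and X.~Yang, ``On semi-convergence of parameterized Uzawa methods for singular saddle point problems,'' \emph{Linear Algebra and its Applications}, vol.~431, pp.~808--817, 2009.

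\bibitem{GR15}
R.~M. Gower and P.~Richt\'arik, ``Stochastic dual ascent for solving linear systems,'' arXiv:1512.06890, 2015.

\bibitem{IKS25}
M.~Iqbal, K.~Kumar, and S.~S\"arkk\"a, ``Communication-efficient distributed Kalman filtering using ADMM,'' arXiv:2501.13003, 2025.

\bibitem{LT11}
J.~Lu and C.~Y. Tang, ``Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case,'' arXiv:1104.5422, 2011.

\bibitem{RB23}
K.~Ryu and J.~Back, ``Consensus optimization approach for distributed Kalman filtering: Performance recovery of centralized filtering,'' \emph{Automatica}, vol.~149, 2023.

\bibitem{XB04}
L.~Xiao and S.~Boyd, ``Fast linear iterations for distributed averaging,'' \emph{Systems \& Control Letters}, vol.~53, pp.~65--78, 2004.

\bibitem{Landweber51}
L.~Landweber, ``An iteration formula for Fredholm integral equations of the first kind,'' \emph{American Journal of Mathematics}, vol.~73, pp.~615--624, 1951.

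\end{thebibliography}

\end{document}
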